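# Learning Confounded Causal Graphs with Hereditary Constraints: The Unique Optimal Non-Adaptive Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kocaoglu, Dimakis and Vishwanath asked how to design interventions when (a) their size is bounded, (b) some variables are non-intervenable, and (c) variables have costs. Their model has no hidden confounders. We allow confounders and answer all three questions exactly, for non-adaptive designs and in the worst case over acyclic graphs. We assume hard interventions, exact distributions and faithfulness. The goal is to learn everything that conditional independence and do-see tests on the allowed experiments can reveal. For every constraint that is closed under subsets, one explicit design achieves this, and every design that achieves it contains that one. It is therefore optimal for all monotone costs at once.

We also show that a single non-intervenable variable raises the number of experiments needed to find the identifiable ancestral relations among $n$ variables from $O(\log n)$ to $\Theta(n^2)$. Adding the size bound $\lfloor n/2\rfloor$ makes this number exponential, even for adaptive randomized learners. Finally, for a known chordal skeleton we characterize the designs that learn the whole confounded graph, and in the unconstrained case we find a smallest one in polynomial time.

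## 1 Introduction

When all common causes are observed, intervention design is a problem about separating systems. A design learns every causal graph with a given skeleton exactly when it cuts every edge. Kocaoglu, Dimakis and Vishwanath [8] showed that this remains true under an arbitrary constraint on the experiments, and they used it to study size bounds, non-intervenable variables and costs.

With hidden confounders, cutting an edge is no longer enough. A third variable that is left alone can make two unrelated variables look adjacent, so what an experiment says about a pair depends on all of its targets. Constraints can then put the full graph out of reach. The natural goal is to learn as much as all the allowed experiments together would reveal. With this goal, the problems of [8] read as follows.

**Problem 1:** How many experiments are needed if each may target at most $k$ variables?

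**Problem 2:** How many are needed if an arbitrary set of variables may never be targeted?

**Problem 3:** What is the least total cost if each variable has its own price?

We solve the three problems together, for non-adaptive designs that must work for every faithful acyclic model, with information measured by the tests of Section 2. The same answer holds for any constraint under which subsets of allowed experiments are allowed:

> For each variable, run every maximal allowed experiment that avoids it, and every experiment obtained from one of these by dropping one target.

No other experiment adds information, and none of these can be omitted. We complement this with lower bounds for adaptive learners, and with an exact counterpart of the coloring bound for chordal skeletons. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs.

## 2 Notation and Terminology

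### 2.1 Interventional Learning with Hidden Confounders

Let $V$ be a set of $n\ge2$ observed variables. A *model* is a causal Bayesian network [13] on $V$ and some hidden variables. State spaces are finite, probability tables are positive, and hidden variables have no parents. The *graph* $G$ of the model has an edge $a\to b$ if $a$ is a parent of $b$, and an edge $a\leftrightarrow b$ if they share a hidden parent. A pair may carry both. The *skeleton* joins the pairs that carry some edge. Every vertex counts as its own ancestor. We write $X+a$ and $X-a$ for adding and removing an element.

An *experiment* $X\subseteq V$ assigns independent uniform values to $X$ and returns the exact joint distribution. The variables outside $X$ are *free*. Passive observation is the experiment $\emptyset$, and we count it like any other.

We use the node splitting of Richardson and Robins [14]. The graph $G^X$ replaces each $x\in X$ by two *ports*. The in-port $x^-$ keeps the edge ends with an arrowhead at $x$, and the out-port $x^+$ keeps the tails.

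Let $Z$ be a set of free variables. A walk in $G^X$, which may repeat vertices and edges, is *$Z$-open* if all its interior vertices are free and each interior visit is a collider exactly when the visited vertex is in $Z$. A collider is a visit at which both edges have an arrowhead. We will often use the following immediate fact.

**(F)** If a $Z$-open walk, read in either direction, leaves a vertex by a tail, then it follows directed edges until it reaches $Z$ or its end. In particular, each of its vertices is an ancestor of $Z$ or of an endpoint.

A *query* $(X;p,q\mid Z)$ specifies two vertices $p,q\notin Z$ of $G^X$ that belong to different variables. It is *connected* if a $Z$-open walk joins them, and *separated* otherwise. Two kinds of queries are called *tests*, and each comes with a statement about the data.

- **Independence test.** Neither endpoint is an in-port. The statement is that the two variables are independent in experiment $X$, given $Z$ and the other members of $X$.
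- **Do-see test** [9]. One endpoint is $a^-$ and the other is a free variable $b$. The statement is that $P(b\mid Z,do(X))=P(b\mid Z,a,do(X-a))$ for all values. It uses the experiments $X$ and $X-a$.

If a test is separated, its statement is true. This is d-separation and the second rule of do-calculus [13], written with walks instead of paths [10]. A model is *faithful* if the statement of every connected test is false.

### 2.2 Constraints and Complete Designs

A *constraint* is a nonempty family $\mathcal C$ of allowed experiments. Throughout, it is *hereditary*: subsets of allowed experiments are allowed. Examples are size bounds, non-intervenable sets, budgets per experiment, forbidden combinations of targets, and any conjunction of these.

Two graphs are *$\mathcal C$-equivalent* if they agree on every test with $X\in\mathcal C$. A *design* $\mathcal I\subseteq\mathcal C$ is *complete* if any two faithful models with the same distributions on $\mathcal I$ have $\mathcal C$-equivalent graphs.

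Equivalent graphs permit the same do-calculus steps between allowed experiments. Indeed, the condition of each of the three rules says that certain tests are separated, and the ancestor sets in the third rule are determined by the tests $(X+a;a^+,z\mid\emptyset)$.

When every experiment is allowed, equivalent graphs are equal. The test $(V-b;a^+,b\mid\emptyset)$ detects $a\to b$. If $b\to a$ is absent, the test $(V-b;a^-,b\mid\emptyset)$ detects $a\leftrightarrow b$.

Verma constraints and inequality constraints [5] can sometimes distinguish equivalent graphs, and we do not claim to recover such distinctions. Our lower bounds, however, place no restriction on how the learner uses the distributions.

## 3 Summary of Contributions

### 3.1 Complete Designs with Constraints

Call $Y\in\mathcal C$ *tight* if, for some variable $b\notin Y$, it is maximal among the allowed sets that avoid $b$. Define
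$$\operatorname{core}(\mathcal C)=\{Y: Y\text{ tight}\}\ \cup\ \{Y-a: Y\text{ tight},\ a\in Y\}.$$
The following is our main result.

**Theorem 1.** *Let $\mathcal C$ be any hereditary constraint. A design $\mathcal I\subseteq\mathcal C$ is complete if and only if it contains $\operatorname{core}(\mathcal C)$. Necessity holds already for binary observed variables and hidden variables with two children each.*

This is the counterpart of Theorem 1 of [8], for confounded graphs with unknown skeleton. The separating system condition in [8] leaves an optimization problem to be solved for each constraint and each cost. Theorem 1 solves these problems as well.

The closest work on design treats cases in which the target can be fully recovered. Kocaoglu, Shanmugam and Bareinboim [9] and Addanki et al. [1] allow arbitrary interventions and give bounds in terms of sparsity parameters. Xu and Zhang [17] allow cycles, and size bounds large enough for recovery. On the side of identifiability, Ansanelli, Wolfe and Spekkens [2] describe what can be learned when every variable can be manipulated. Zhou, Elahi and Kocaoglu [18] study equivalence for a given list of hard interventions, including comparisons between non-nested ones. These works do not determine which experiments a general constraint makes necessary.

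### 3.2 Optimal Designs with Non-Intervenable Variables

Let $S$ be the set of non-intervenable variables, $W=V\setminus S$ and $w=|W|$. If $S\neq\emptyset$, the tight sets are $W$ and the sets $W-x$.

**Theorem 2.** *Let $S$ and $W$ be nonempty, and allow every subset of $W$. The unique smallest complete design consists of the $1+\binom{w+1}{2}$ experiments that leave at most two variables of $W$ free. No deterministic adaptive learner finds the equivalence class of every faithful model with fewer experiments.*

Thus quadratically many experiments replace all $2^w$. A quadratic number is needed even for a single causal question. Call $s$ an *identifiable cause* of $y$ if $s$ is an ancestor of $y$ in every graph that is $\mathcal C$-equivalent to the true one. A learner *decides* this if it is correct with probability at least $2/3$ on every faithful model.

**Theorem 3.** *Let $S=\{s\}$ and $y\in W$, and allow every subset of $W$. An adaptive randomized learner that decides whether $s$ is an identifiable cause of $y$ needs at least $\frac13\binom{n-1}{2}$ experiments in the worst case.*

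If $S$ is empty, $O(\log n)$ experiments find all ancestral relations [9]. By Theorems 2 and 3, forbidding one variable raises this to $\Theta(n^2)$. Without confounders, forbidding an independent set of a chordal skeleton costs at most one extra experiment [8].

### 3.3 Optimal Designs with Bounded Intervention Size

If the allowed experiments are the subsets of $W$ of size at most $k<w$, the tight sets are those of size $k$. Here $S$ may be empty.

**Corollary 1.** *For $1\le k<w$, the unique smallest complete design consists of all subsets of $W$ of size $k$ or $k-1$. It has $\binom{w+1}{k}$ experiments.*

Again the difficulty is present in a single question.

**Theorem 4.** *In the setting of Theorem 3, allow only experiments of size at most $k$, where $2\le k\le n-2$. Then the learner needs at least $\frac1{3k}\binom{n-2}{k-1}$ experiments in the worst case.*

For $k=\lfloor n/2\rfloor$ this is $\Omega(2^n/n^{3/2})$. With the same size bound and $S=\emptyset$, all ancestral relations can still be found with $O(\log n)$ experiments, by cutting each set of the strongly separating system of [9] into at most three parts. So each constraint alone has polynomial cost, while the two together have exponential cost.

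### 3.4 Minimum Cost Designs

**Corollary 2.** *Among complete designs, $\operatorname{core}(\mathcal C)$ minimizes every cost that does not decrease when experiments are added. If each use of variable $v$ costs $\kappa_v\ge0$, the minimum is $\binom{w}{k-1}\sum_{v\in W}\kappa_v$ in the setting of Corollary 1, and $\left(1+\binom w2\right)\sum_{v\in W}\kappa_v$ in the setting of Theorem 2.*

The formulas count the sets of the core that contain a given variable. The unconstrained problem has the same core as the case $W=V$, $k=n-1$.

Addanki et al. [1] left open the characterization of optimal intervention sets for recovering a whole confounded graph under linear costs. Corollary 2 gives one for non-adaptive designs in the worst case. The unconfounded problem of [8], with a given chordal skeleton and a limit on the number of experiments, is NP-hard [11].

### 3.5 Designs for a Known Chordal Skeleton

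Suppose now, as in [8], that the skeleton is a known chordal graph $\Gamma$. We restrict completeness to models with this skeleton. For adjacent $a,b$, a pair of experiments $X,X'$ *toggles* $(a,b)$ if:

1. both contain all common neighbors of $a$ and $b$, and neither contains $b$;
2. $a\in X$ and $a\notin X'$;
3. the component of $b$ in $\Gamma\setminus X$ equals its component in $\Gamma\setminus(X'+a)$.

**Theorem 5.** *A design determines the graph of every faithful model with chordal skeleton $\Gamma$ if and only if it contains a toggling pair for every ordered pair of adjacent variables.*

This condition does not refer to a constraint, so it applies under all of them.

For a non-intervenable set $S$, a *cell* is a component of $\Gamma\setminus X$ for some $X\subseteq W$ with $|W\setminus X|\le2$. Let $\mu(\Gamma,S)$ be the largest number of cells that meet one clique.

**Theorem 6.** *Let $\Gamma$ be chordal with at least one edge, and allow every subset of $W$.*

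*a) A complete design with at most $\mu(\Gamma,S)$ experiments can be found in polynomial time.*

*b) For $S=\emptyset$ this design is optimal. The least number of non-adaptive experiments that learn the whole graph is exactly*
$$\max_{K\text{ a clique of }\Gamma}\left[\binom{|K|+1}{2}+|\partial K|\right],$$
*where $\partial K$ is the set of edges with exactly one end in $K$.*

Without confounders the answer is $\lceil\log_2\chi(\Gamma)\rceil$ [7]. Running do-see tests in parallel on induced matchings is an idea of [9], also used in [17]. The lower bounds in [17] do not cover confounding between a parent and its child, which is what determines the optimum here. We do not claim that part (a) is optimal for every $S$.

## 4 Proofs

### 4.1 The Core Is Sufficient

Suppose that $G$ and $G'$ agree on all tests that use only experiments of the core. This holds for the graphs of two faithful models with the same data on the core. Call a query with $X\in\mathcal C$ *bad* if it is separated in $G$ and connected in $G'$. By symmetry, it suffices to show that no query is bad.

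The *rank* of a bad query $(X;p,q\mid Z)$ is the triple
$$(\,|Z|,\ \ell,\ 2i-|X|\,),$$
where $\ell$ is the length of a shortest $Z$-open walk from $p$ to $q$ in $G'^X$, and $i$ is the number of in-ports among $p,q$. Take a bad query of lexicographically least rank, and let $\pi$ be such a shortest walk. Let $a,b$ be the variables of $p,q$.

**Step 1: every vertex of $Z$ is an ancestor of $p$ or $q$ in $G^X$.** This adapts a familiar property of minimal separators [15].

Suppose not. Let $z$ be the last vertex of $Z$, in a topological order, that is an ancestor of neither, and put $Z'=Z-z$. Then $z$ is not an ancestor of $Z'$ either. By (F), a $Z'$-open walk from $p$ to $q$ in $G^X$ would avoid $z$, and so would be $Z$-open. Hence $(X;p,q\mid Z')$ is separated in $G$. By minimality it is separated in $G'$ too.

Therefore $\pi$ visits $z$. Its parts before the first visit and after the last show that $(X;p,z\mid Z')$ and $(X;z,q\mid Z')$ are connected in $G'$. By minimality both are connected in $G$. Choose witnessing walks in which $z$ occurs only as an endpoint. By (F) and the choice of $z$, both have an arrowhead at $z$. Their concatenation is $Z$-open in $G^X$, a contradiction.

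**Step 2: the query is a test.**

Otherwise both endpoints are ports and at least one is an in-port. We can name them so that $q=b^-$ and $b^+$ is not an ancestor of $p$ in $G^X$. This is automatic if $p$ is an out-port, and it follows from acyclicity if both are in-ports.

By acyclicity, $b^+$ is not an ancestor of $b^-$. By Step 1, it is then not an ancestor of $Z$. So by (F), no $Z$-open walk joins $p$ to $b^+$ in $G^X$.

Consider $(X-b;p,b\mid Z)$. A witnessing walk in $G^{X-b}$, stopped at its first visit to $b$, would join $p$ to $b^-$ or $b^+$ in $G^X$. Thus this query is separated in $G$. It is connected in $G'$ by $\pi$. The first two entries of its rank have not increased and the third has decreased, a contradiction.

**Step 3: there is no $c\notin X\cup\{a,b\}$ with $X+c\in\mathcal C$.**

Suppose there is, and put $Z'=Z\setminus\{c\}$. If $\pi$ avoids $c$, then $(X+c;p,q\mid Z')$ is bad and has smaller rank. So $\pi$ visits $c$.

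The part of $\pi$ before the first visit is a $Z'$-open walk in $G'^{X+c}$ from $p$ to a port $r_1$ of $c$. The part after the last visit is such a walk from a port $r_2$ of $c$ to $q$. Both are shorter than $\pi$. By minimality, $G^{X+c}$ also has $Z'$-open walks from $p$ to $r_1$ and from $r_2$ to $q$. Join them at $c$ to get a walk $\rho$ in $G^X$. There are three cases.

- If $c\in Z$, every visit of $\pi$ to $c$ is a collider. Then $r_1=r_2=c^-$, and $\rho$ is $Z$-open.
- If $c\notin Z$ and some $r_j$ is $c^+$, then $c$ is a non-collider on $\rho$, and $\rho$ is $Z$-open.
- Let $c\notin Z$ and $r_1=r_2=c^-$. The first visit of $\pi$ to $c$ leaves by a tail, so it is not the last visit. By acyclicity, the directed run that starts there ends at a collider $z\in Z$. Thus $(X+c;c^+,z\mid\emptyset)$ is connected in $G'$. Since $Z\ne\emptyset$, minimality shows that it is connected in $G$. So $G^X$ has a directed path from $c$ to $Z$. Follow this path to its first vertex in $Z$ and come back along it. Inserting this detour into $\rho$ gives a $Z$-open walk.

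Each case contradicts separation in $G$.

**Conclusion.** If the query is a do-see test, say with $p=a^-$ and $b$ free, Step 3 says that $X$ is maximal among the allowed sets that avoid $b$. Both $X$ and $X-a$ are then in the core.

Suppose it is an independence test. Then $X\neq V$, because two out-ports are never adjacent. By Step 3, only $a$ or $b$ can be added to $X$. If at most one of them can be added, $X$ is tight. If each can, then $X+a$ is maximal among the allowed sets that avoid $b$. Either way $X$ is in the core.

So the bad query is a test on the core, contrary to our assumption. ∎

### 4.2 Faithful Models with Identical Data

All our lower bounds use one construction. Fix a topological order of $G$. Call a nonempty set $D$ *linked* if it is connected by the bidirected edges inside it. Write $\operatorname{pa}(D)$ for the set of all parents of members of $D$, including those in $D$.

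Call $G$ *convergent* if, in every linked set $D$, every vertex but the last has a child in $D$. A graph with all forward directed edges is convergent. Deleting bidirected edges preserves convergence.

Let $G$ be convergent. Give the observed variables the values $\pm1$, and use one hidden variable for each bidirected edge. Let $m_v$ be the conditional mean of $v$ given its observed and hidden parents. For $C\subseteq V$ put
$$q_C=\mathbb E\prod_{v\in C}(1+v\,m_v),$$
where the expectation is over the hidden variables and the observed values are held fixed.

For $b\notin X$, let $F$ be the set of free variables up to and including $b$. Let $D(X,b)$ be the bidirected component of $b$ within $F$. Given the assigned values, the law of $F$ is $2^{-|F|}q_F$, and $q_F$ factors over the bidirected components of $F$. Hence, with $D=D(X,b)$,
$$P(b\mid\text{earlier variables},do(X))=\frac{q_D}{2q_{D-b}}=:\frac{1+b\,\theta_D}{2}.\tag{1}$$
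This is the factorization of Tian and Pearl [16]. Convergence gives $D-b\subseteq\operatorname{pa}(D)$, so $\theta_D$ is a function of the values of $\operatorname{pa}(D)$. Let $\Theta(G)$ be the vector space of all families of such functions, one for each linked set.

**Lemma 1.** *If $G$ is convergent, the families $\theta$ of faithful models with graph $G$ include a dense open subset of a neighborhood of $0$ in $\Theta(G)$.*

The proof perturbs the uniform distribution, following an idea of Evans [5].

*Proof.* Write $\chi_A$ for the product of the values in $A$. For each linked $D$ and each $A\subseteq\operatorname{pa}(D)$ we build a gadget. Choose a bidirected spanning tree of $D$. On each tree edge put a fresh independent uniform sign, as one coordinate of that edge's hidden variable. Assign each member of $A$ to one of its children in $D$.

For $v\in D$, let $h_v^{D,A}$ be the product of the gadget's signs at $v$ and the values assigned to $v$. Then $\prod_{v\in D}h_v^{D,A}=\chi_A$. Set
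$$m_v=\gamma\sum_{\substack{(D,A):\ v\in D\\ v\text{ not last in }D}}h_v^{D,A}\ +\sum_{\substack{(D,A):\\ v\text{ last in }D}}t_{D,A}\,h_v^{D,A}.$$
Here $\gamma>0$ is fixed and small enough that $|m_v|<1$ for all small $t$.

Expand $q_C$. A term survives the expectation only if each sign occurs an even number of times. Since the trees are connected, each gadget must then be chosen by all of its vertices or by none. Put $t_D=\sum_A t_{D,A}\chi_A$, which is an arbitrary function of $\operatorname{pa}(D)$. Summing over linked $D$, we get
$$q_C=1+\sum_{D\subseteq C}\gamma^{|D|-1}\chi_D\,t_D+O(\|t\|^2).$$
For a linked set $C$ with last vertex $b$, equation (1) now gives
$$\theta_C=\sum_{D:\ b\in D\subseteq C}\gamma^{|D|-1}\chi_{D-b}\,t_D+O(\|t\|^2).$$
The linear part is triangular with respect to inclusion, and its diagonal blocks are invertible. So, with these state spaces, the map from all positive probability tables to $\Theta(G)$ has a surjective derivative at a point that it sends to $0$. It is an open map near that point.

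It remains to see that the faithful tables form a dense open set. Each test statement is a system of polynomial equations, so it suffices to violate each connected test once. Meek [12] proved that almost all probability tables of a finite-state Bayesian network satisfy only the independences implied by d-separation. Apply this to $G^X$ with its hidden variables restored and its out-ports as roots. Our statements do not depend on the positive laws given to these roots. This handles independence tests.

In this network, a do-see statement says that the law of $b$, given $Z$ and the out-ports, is unchanged by conditioning on $a^-=a^+$. Since $a$ is binary, this is the conditional independence of $a^-$ and $b$. So Meek's theorem applies again. ∎

The lemma remains true if any further closed nowhere dense set of tables is discarded. Our lower bounds thus do not rely on exceptional parameters.

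**Lemma 2.** *Let $G_0$ be convergent, and let $G_1,\dots,G_r$ arise from it by deleting bidirected edges. Write $D_i(X,v)$ for the components in $G_i$. For each $i\ge1$, let $\mathcal I_i$ be a design such that, for all $X,X'\in\mathcal I_i$ and $v\notin X\cup X'$,*

1. *$\operatorname{pa}(D_i(X,v))=\operatorname{pa}(D_0(X,v))$, and*
2. *$D_i(X,v)=D_i(X',v)$ implies $D_0(X,v)=D_0(X',v)$.*

*Then there are faithful models $P_0,\dots,P_r$ with these graphs such that $P_i$ and $P_0$ have the same distributions on $\mathcal I_i$ for every $i\ge 1$.*

*Proof.* The set $D_0(X,v)$ determines $D_i(X,v)$. By condition 2, this is a bijection between the linked sets that occur on $\mathcal I_i$ in the two graphs. By condition 1, corresponding functions $\theta_D$ have the same arguments. So by (1), the data on $\mathcal I_i$ are described by coordinate projections of $\Theta(G_0)$ and $\Theta(G_i)$ onto the same space.

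By Lemma 1, faithful models of $G_i$ realize a dense open subset of a neighborhood of $0$ in that space. Its preimage in $\Theta(G_0)$ is open, and dense near $0$. Intersect these $r$ preimages with the set given by Lemma 1 for $G_0$, and choose a point of the intersection. ∎

### 4.3 The Core Is Necessary

Let $Y$ be maximal among the allowed sets that avoid $b$, and let $a\in Y$. Order the variables with $b$ last and include all forward directed edges. The bidirected edges of $G_1$ join all pairs in $V-a$, and join $a$ to the members of $Y-a$. Obtain $G_0$ by adding $a\leftrightarrow b$.

These graphs are not equivalent. Take $Z=V\setminus(Y+b)$. The test $(Y;a^-,b\mid Z)$ is connected in $G_0$. In $G_1^Y$, every edge at $a^-$ leads to another port or has its tail in $Z$, so the test is separated.

We apply Lemma 2. The components agree for $v\neq b$. For $b\notin X$ we have $D_0(X,b)=V\setminus X$ and
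$$D_1(X,b)=\begin{cases}V\setminus(X+a)&\text{if }a\notin X\text{ and }Y-a\subseteq X,\\ V\setminus X&\text{otherwise.}\end{cases}$$
All these sets have parent set $V-b$, so condition 1 holds. Two distinct allowed experiments have the same $D_1$ only if they are $X$ and $X+a$ with $Y\subseteq X+a$ and $b\notin X$. Maximality then forces $X+a=Y$.

Hence condition 2 holds for every design that omits $Y$ or $Y-a$. No such design is complete.

Finally, suppose $\emptyset$ is tight, so that $\mathcal C\subseteq\{\emptyset,\{b\}\}$ for some $b$. If $\{b\}$ is allowed, it is tight, and the argument above shows that $\emptyset$ is needed. If $\mathcal C=\{\emptyset\}$, the empty design fails because an edgeless graph is not equivalent to a graph with one edge. This proves Theorem 1. ∎

### 4.4 Adaptive Lower Bounds

**Proof of Theorem 2.** The first assertion follows from Theorem 1. For the second, order $W$ before $S$, and let $s$ be the first member of $S$. Let $G_0$ have all forward directed edges, and all bidirected edges within $W+s$.

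For $x$ before $x'$ in $W+s$, obtain $G_{xx'}$ by deleting $x\leftrightarrow x'$. The test $(W\setminus\{x'\};x^-,x'\mid\emptyset)$ is connected in $G_0$. It is separated in $G_{xx'}$: an open walk from $x^-$ can only enter $s$, when $s\ne x'$, and then move forward in the order.

The components $D(X,v)$ of the two graphs differ only if the two earliest free variables are $x$ and $x'$. Let $\mathcal F_{xx'}$ be the family of allowed experiments with this property. The conditions of Lemma 2 hold outside this family.

For a fixed $x\in W$, they also hold for $G_{xs}$ outside the family $\{W\}$. Indeed, the only changed component is $D(W-x,s)$. It becomes $\{s\}$, which otherwise occurs only for $X=W$.

We have $\binom{w+1}2+1$ disjoint families. Run the learner on the model $P_0$ of Lemma 2. If it misses one family, it receives the same answers from a faithful model with an inequivalent graph. ∎

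**Proof of Theorems 3 and 4.** Order the variables with $s$ first and $y$ last. Let $G_0$ have all forward directed edges, and all bidirected edges within $W$.

*In $G_0$, the variable $s$ is not an identifiable cause of $y$.* Replace each edge $s\to v$ by $s\leftrightarrow v$. We check that this gives an equivalent graph. In both split graphs, two vertices that belong to different variables and are not out-ports are adjacent, by an edge with an arrowhead at each end other than $s$. Together with (F), this shows:

- two endpoints that are not out-ports are always connected;
- an out-port is connected to an endpoint $q$ that is not an out-port exactly when it has a directed path to $Z+q$;
- two out-ports are connected exactly when both have directed paths to $Z$.

These directed paths avoid $s$, so they are the same in both graphs.

*The alternatives.* For Theorem 3, choose $a$ before $b$ in $W$ and delete $a\leftrightarrow b$. The components change only for experiments whose two earliest free variables in $W$ are $a,b$. There are $r=\binom{n-1}2$ alternatives, and each experiment is affected by at most $d=1$ of them. Put $X=W-b$.

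For Theorem 4, choose $Y\subseteq W-y$ of size $k-1$, and delete $y\leftrightarrow v$ for all $v\notin Y$. The components change only for experiments that contain $Y$. There are $r=\binom{n-2}{k-1}$ alternatives, and each allowed experiment is affected by at most $d=k$ of them. Choose $a\in W\setminus(Y+y)$, and put $b=y$ and $X=Y+a$.

*In each alternative, $s$ is an identifiable cause of $y$.* Let $Z=W\setminus(X+b)$. The test $(X;a^-,b\mid Z)$ is connected by $a^-\leftarrow s\to b$. The test $(X;a^-,b\mid Z+s)$ is separated. To see this, inspect the edges at $a^-$ in the first construction, and at $b$ in the second. Each has its tail in $Z+s$ or leads to a port that is not an endpoint.

In any equivalent graph, a witnessing walk for the first test must therefore visit $s$. By (F), $s$ is an ancestor of a member of $W$. Every $v\in W-y$ is in turn an ancestor of $y$, since $(\{v\};v^+,y\mid\emptyset)$ is connected.

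*Counting.* Apply Lemma 2, with $\mathcal I_i$ the allowed experiments that alternative $i$ does not affect. The learner says yes with probability at most $1/3$ on $P_0$, and at least $2/3$ on $P_i$. With the same random bits, the two runs coincide until an affected experiment is made. So on $P_0$ the learner makes such an experiment with probability at least $1/3$. Summing over $i$, a learner that makes at most $T$ experiments has $Td\ge r/3$. ∎

### 4.5 Chordal Skeletons

We use standard facts about chordal graphs [6]. We also use that the law of the free variables under $do(X)$ is a product over the components $R$ of $\Gamma\setminus X$. The factor for $R$ is its marginal law, and it is the same in every experiment that has $R$ as a component. This holds because neither a directed edge nor a hidden parent joins two components.

**Proof of Theorem 5.** Fix adjacent $a,b$. Let $N$ be their set of common neighbors, and let $B$ be the component of $b$ in $\Gamma\setminus(N+a)$. The only neighbor of $a$ in $B$ is $b$. Otherwise a shortest path in $B$ from $b$ to another neighbor of $a$ would close a chordless cycle of length at least four.

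*Sufficiency.* Let $X,X'$ toggle $(a,b)$, with common component $R\subseteq B$. In experiments $X$ and $X'+a$, an open walk from a port of $a$ to $b$ has its interior in $R$. So it starts with an edge between $a$ and $b$.

Thus $(X;a^+,b\mid\emptyset)$ is connected exactly when $a\to b$. If $b\to a$ is absent, $(X'+a;a^-,b\mid\emptyset)$ is connected exactly when $a\leftrightarrow b$. This do-see test can be evaluated from $X$ and $X'$, since $R$ has the same law under $do(X)$ and $do(X'+a)$. Using both orders of the pair determines its edges.

*Necessity.* Let $H=\Gamma[B\cup N\cup\{a\}]$. Choose a perfect elimination order of $H$ that ends with $a,b$, and place all other vertices after $b$. Direct all edges of $\Gamma$ forward. Obtain $G_0$ by adding a bidirected edge along every edge of $H$.

This graph is convergent. Suppose that a vertex of a linked set, other than the last, has no later neighbor in the set. Take a shortest path in the set from it to the last vertex. The earliest vertex of this path is interior. Its two neighbors on the path are later and hence adjacent, a contradiction.

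Obtain $G_1$ by deleting $a\leftrightarrow b$. Both graphs have skeleton $\Gamma$, and their components can differ only at $b$. For $b\notin X$, let $R(X)$ be the component of $b$ in $H\setminus(X\cup\{a\})$. Then:

- if $a\in X$, both components equal $R(X)$;
- if $a\notin X$ and $N\not\subseteq X$, both equal $R(X)+a$;
- if $a\notin X$ and $N\subseteq X$, then $D_0=R(X)+a$ and $D_1=R(X)$.

Condition 1 of Lemma 2 holds because $\operatorname{pa}(a)=N\subseteq\operatorname{pa}(b)$. Condition 2 can fail only for a pair with $a\in X\setminus X'$, $N\subseteq X'$ and $R(X)=R(X')$. For such a pair we also have $N\subseteq X$, and the components of $b$ are the same in $\Gamma$ as in $H$. So the pair toggles $(a,b)$. If the design has no toggling pair, Lemma 2 gives faithful models of $G_0$ and $G_1$ with the same data. ∎

**Proof of Theorem 6.** (a) Say that two cells *conflict* if they intersect or an edge joins them. In a clique tree of $\Gamma$, the maximal cliques that meet a cell form a subtree. Two cells conflict exactly when their subtrees intersect. So the conflict graph is chordal, as in Cameron's work on induced matchings [4]. By the Helly property of subtrees, its clique number is $\mu(\Gamma,S)$. Color it with this many colors in polynomial time.

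For each color, intervene on all of $W$ outside the cells of that color. The neighbors of a cell lie in $W$ and in no other cell of its color. So every cell is a component in some experiment. By factorization, these experiments determine all distributions on the core, and Theorem 1 applies.

(b) For $S=\emptyset$, the cells are the vertices and edges of $\Gamma$. Exactly $\binom{|K|+1}2+|\partial K|$ of them meet a clique $K$. For the lower bound we use a forest argument in the style of Bondy [3].

Fix a maximizing clique $K$, which we may take to have at least two vertices, and a design that learns the graph. Call $K\setminus X$ the *trace* of $X$. For distinct $a,b\in K$, a toggling pair for $(a,b)$ has traces $\{b\}$ and $\{a,b\}$. So by Theorem 5 at least $\binom{|K|+1}2$ traces occur.

For each edge $ab$ with $a\notin K$ and $b\in K$, choose a toggling pair for $(a,b)$ and join its two experiments. This gives a multigraph on the design with $|\partial K|$ edges. Joined experiments have the same trace, namely the intersection of $K$ with their common component.

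Suppose the multigraph has a cycle, and let one of its edges come from $(a,b)$. All experiments on the cycle have the same trace, which contains $b$. Membership of $a$ changes along this edge, so it changes along another edge of the cycle, coming from $(a',b')$ with common component $R'$. Note that $b\in R'$.

If $a'\ne a$, then $a$, being a neighbor of $b$, is free in either of these two experiments exactly when $a\in R'$. So its membership does not change. If $a'=a$, then $b$ is a common neighbor of $a'$ and $b'$, and it cannot be free. Both cases are contradictions.

The multigraph is therefore a forest with $|\partial K|$ edges and at least $\binom{|K|+1}2$ components. The number of its vertices, which is the size of the design, is at least their sum. ∎
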